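# The Decoding Threshold of Sparse Khatri–Rao Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding protects the matrix multiplications of distributed learning against slow workers, but dense codes destroy the sparsity of the data. Sparse random Khatri–Rao product codes were proposed as a remedy, and their failure probability and numerical stability have been studied by simulation. In this work we determine how sparse these codes can be. When the product has $K$ blocks, decoding from exactly $K$ workers has a sharp threshold at weight $\ln K$, so a worker needs to combine only about $\sqrt{\ln K}$ blocks of each input. We compute the failure probability up to a factor $1+o(1)$. For balanced weights, we also show that the decoding matrix has polynomial condition number, even at the threshold.

## 1 Introduction

Large learning workloads spread their matrix multiplications over many machines, and the slowest machines often determine the running time. Coded computation adds redundant tasks so that these stragglers can be ignored (Lee et al., 2018). If $\mathbf A$ and $\mathbf B$ are cut into $m$ and $n$ blocks, there are codes that recover $\mathbf A^\top\mathbf B$ from $K=mn$ responses, which is optimal (Yu et al., 2017).

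In these codes each worker multiplies a combination of all the blocks of $\mathbf A$ by a combination of all the blocks of $\mathbf B$. On sparse data such a task can be far more expensive than an uncoded one (Wang et al., 2018). Ji, Heidarzadeh and Narayanan (2022) therefore proposed combining only $u$ random blocks of $\mathbf A$ and $v$ random blocks of $\mathbf B$. Their experiments indicate that small weights still allow reliable and stable decoding. This leaves the following question open:

> *How sparse can a random Khatri–Rao code be, if it must be decoded stably from the minimum number of workers?*

The theory of sparse random matrices does not directly answer it. A row of the decoding matrix has $uv$ nonzero entries, but their positions form a rectangle and their values come from only $u+v$ random numbers.

**Our contributions.** We start from an idea that Giannou, Rajput and Papailiopoulos (2023) used to study normalization layers: the invertibility of a sparse Khatri–Rao product is decided by its zero pattern alone. Applied to codes, it turns decoding into a matching problem for random rectangles. We solve that problem and then make the solution quantitative.

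**Theorem (Informal).** *Let $m$ and $n$ be polynomially related, and let $K$ workers respond. If $u=v=\lceil\sqrt{\ln K}\rceil+1$, then with high probability the product can be decoded, with condition number $K^{O(1)}$. If $u=v=\lfloor\sqrt{\ln K}\rfloor-1$, then with high probability it cannot be decoded. Near the threshold, essentially the only cause of failure is a block that appears in no response.*

**Remark 1.** The threshold $uv\approx\ln K$ is the same as for a matrix with independent entries. Restricting each worker to a single product therefore costs nothing in weight.

Section 3 contains the formal statements and Section 4 outlines the arguments. Complete proofs are in the appendices.

### 1.1 Related Work

The polynomial codes of Yu et al. (2017) use the optimal number of responses, but over the reals they require solving ill-conditioned Vandermonde systems. Subramaniam et al. (2019) introduced dense random Khatri–Rao codes and proved that they are decodable with probability one. Ji et al. (2022) introduced the sparse version, together with the option of a few extra products computed by the master. The model is theirs, as is the empirical evidence that small weights suffice.

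Other sparse codes make different trade-offs. In the code of Wang et al. (2018), a worker adds up a logarithmic number of separate block products on average. Its rank is analyzed through perfect matchings, with no rectangle constraint. Pradhan et al. (2021) adapt LT and Raptor codes to the product structure, aiming at fast decoding with some overhead. Das and Ramamoorthy (2022) and Das et al. (2023) treat worst-case stragglers. The latter use Hall's theorem, with weights that grow with the number of stragglers.

The closest rigorous result we know is due to Giannou et al. (2023). For $m=n=d$, they prove that a square Khatri–Rao product remains invertible under Bernoulli masks of density $\Theta(\sqrt{\log d/d})$. This corresponds to weight of order $\sqrt K\log K$. They conjecture that density $\Theta(\log d/d)$ is enough, which corresponds to weight of order $\log^2K$. With prescribed weights we reach $\ln K$, including the constant.

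For independent entries, the matching threshold is due to Erdős and Rényi (1964). Basak and Rudelson (2021) proved invertibility and singular value bounds at that threshold. Our theorems are counterparts of these results for Khatri–Rao products.

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$, $K=mn$ and $L=\ln K$. The symbols $\otimes$ and $\odot$ denote the Kronecker product and the column-wise Kronecker (Khatri–Rao) product. Limits are taken as $K\to\infty$, and "with high probability" means with probability $1-o(1)$. The positive constants $c,C$ may change between lines and depend only on parameters declared fixed.

**Coded multiplication.** Let $\mathbf A=[\mathbf A_1,\dots,\mathbf A_m]$ and $\mathbf B=[\mathbf B_1,\dots,\mathbf B_n]$. The master wants the $K$ blocks $\mathbf A_i^\top\mathbf B_j$.

**Definition 1 (Sparse random Khatri–Rao code).** Independently for each worker $r$, draw a pair of weights $(u,v)$ from a given distribution. Given the weights, draw independent uniform sets $I_r\subseteq[m]$ and $J_r\subseteq[n]$ of sizes $u$ and $v$. The vectors $\mathbf p_r\in\mathbb R^m$ and $\mathbf q_r\in\mathbb R^n$ are supported on these sets, with i.i.d. coefficients from a distribution that has a density. The worker returns
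$$\Big(\sum_i p_{r,i}\mathbf A_i\Big)^{\!\top}\Big(\sum_j q_{r,j}\mathbf B_j\Big).$$

We assume that the set of responding workers is independent of the code, and we label it $[M]$. The *decoding matrix*
$$\mathbf G=\big([\mathbf p_1,\dots,\mathbf p_M]\odot[\mathbf q_1,\dots,\mathbf q_M]\big)^\top\in\mathbb R^{M\times K}$$
has rows $\mathbf g_r=\mathbf p_r\otimes\mathbf q_r$. Decoding *fails* if $\operatorname{rank}\mathbf G<K$. The *weight* of the code is $w=\mathbb E[uv]$.

**The support graph.** The elements of $[m]\times[n]$ are *cells*, and the sets $\{i\}\times[n]$ are *lines*. Worker $r$ *covers* the rectangle $R_r=I_r\times J_r$. The support graph joins each worker to the cells that it covers. We write $N(S)$ for the neighborhood of a set $S$, and $Z$ for the number of uncovered cells. Finally, let
$$\lambda=Ke^{-Mw/K}.$$

**Assumption 1.** For fixed $\varepsilon>0$ and $\kappa\ge1$, we have $m,n\ge K^\varepsilon$ and $K\le M\le\kappa K$. There are integers $2\le a\le b$ with $ab\le\kappa L$ such that $a\le u\le\kappa a$ and $b\le v\le\kappa b$ almost surely.

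The weight distribution and the integers $a,b$ may depend on $K$. The order $a\le b$ is only a convention. The assumption includes all deterministic weights $u,v\ge2$ with $uv=O(\ln K)$, as well as mixtures of neighboring weights.

## 3 Main Results

Our first theorem gives the failure probability and identifies its cause.

**Theorem 1.** *Under Assumption 1,*
$$\mathbb P(\operatorname{rank}\mathbf G<K)=(1+o(1))\,(1-e^{-\lambda}).$$
*If moreover $\lambda\le K^{1/3}$, then $\operatorname{rank}\mathbf G=K-Z$ with probability $1-o(\min\{1,\lambda\})$.*

The error is relative, so the formula also holds when failures are polynomially rare. When $\operatorname{rank}\mathbf G=K-Z$, every covered block can be recovered, and the master can finish by computing the $Z$ missing blocks. We can also quantify the benefit of extra products that are chosen in advance.

**Corollary 1.** *Under Assumption 1, suppose that $Mw/K-\ln K\to x\in\mathbb R$. Then $K-\operatorname{rank}\mathbf G$ converges in distribution to $\mathrm{Poisson}(e^{-x})$. If the master adds a fixed number $k\ge0$ of random products with weights $(m,n)$, the failure probability tends to $\mathbb P(\mathrm{Poisson}(e^{-x})>k)$.*

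**Remark 2.** The condition $a\ge2$ cannot be dropped. If $u=1$ and $M=K$, full rank requires exactly $n$ workers in each line. This has probability $O(n^{-1/2})$, whatever $v$ is.

Dropping the product structure, or choosing the supports non-uniformly, does not lower the threshold. This is a form of the coupon collector bound familiar from rateless codes (Luby, 2002).

**Proposition 1.** *Fix $\delta\in(0,1)$. Let a $K\times K$ matrix have i.i.d. rows, each with at most $K^{o(1)}$ nonzero entries and at most $(1-\delta)\ln K$ on average. Then the matrix is singular with high probability.*

In finite precision, an invertible system can still be useless. Our last result bounds the loss of accuracy.

**Theorem 2.** *Under Assumption 1, let $M=K$ and $a\ge L^\gamma$ for a fixed $\gamma>0$. Let the coefficients have a fixed distribution with bounded density and subexponential tails, such as the Gaussian or the uniform distribution. Then there is a constant $C$ such that, with high probability, either $Z>0$, or $\mathbf G$ is invertible and*
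$$\|\mathbf G\|\,\|\mathbf G^{-1}\|\le K^C.$$

Decoding therefore loses only $O(\log K)$ bits of precision. The informal theorem follows from Theorems 1 and 2, since its two choices of weights give $\lambda\to0$ and $\lambda\to\infty$.

## 4 Our Techniques

### 4.1 From rank to matchings

The following lemma is the Boolean determinant criterion of Giannou et al. (2023), stated for ranks. For independent entries it goes back to Edmonds (1967).

**Lemma 1.** *Fix any rectangles $R_1,\dots,R_M$. With probability one, $\operatorname{rank}\mathbf G$ equals the size of a maximum matching in the support graph.*

Giannou et al. continue by replacing each rectangle with a Bernoulli pattern that is less likely to hit every set of cells. That comparison cannot give the threshold. A rectangle hits a given line with probability $u/m$, while $uv$ independent cells hit it with probability about $uv/m$. We verify Hall's condition directly instead.

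### 4.2 Hall's condition for rectangles

**Proof Sketch.** We show that every set $S$ of covered cells has $|N(S)|\ge|S|$.

**Step 1.** Cells of unusually small degree lie far apart, so each can be given its own worker.

**Step 2.** Inside one line, the rectangles look like unstructured random sets. The part of $S$ in sparsely occupied lines therefore expands by a large factor. The part in heavily occupied lines expands by a factor close to two or more, because each worker meets at least two lines.

**Step 3.** A large violating set would force many rectangles into its complement. We describe their union approximately by a small greedy subfamily, in the manner of Kleitman and Winston (1982). This makes a union bound affordable.

### 4.3 Conditioning

**Proof Sketch.** Following Rudelson and Vershynin (2008), we study the distance from one row to the span of the others.

**Step 1.** A vector orthogonal to the other rows has many coordinates of inverse polynomial size. We grow a connected set of such coordinates using expansion. A sample compression argument (Littlestone and Warmuth, 1986) takes the place of the usual nets.

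**Step 2.** A fresh rectangle is likely to hit these coordinates. This bounds most columns of $\mathbf G^{-1}$.

**Step 3.** We recover the remaining columns by back-substitution, in $O(L/\ln L)$ rounds.

## 5 Discussion and Future Work

Our results are asymptotic. We have not optimized the exponent in Theorem 2, and the proofs give no useful numerical bounds for small clusters. We do not treat heavy-tailed weight distributions, or conditioning when one weight stays bounded. It would also be interesting to find the true order of the condition number, and a decoder that runs in nearly linear time from exactly $K$ responses.

## A Rank and Random Rectangles

Throughout the appendices $K$ is sufficiently large. Assumption 1 gives $uv\le\kappa^3L$ and $\lambda\ge K^{1-\kappa^4}$.

**Proof of Lemma 1.** A nonzero minor has a nonzero term in its permutation expansion, and that term is a matching. Conversely, take a maximum matching. The corresponding minor is a polynomial in the coefficients. Whenever $r$ is matched to $(i,j)$, substitute $\mathbf p_r=\mathbf e_i$ and $\mathbf q_r=\mathbf e_j$. The submatrix becomes a permutation matrix. Hence the polynomial is not identically zero, and it vanishes with probability zero. ∎

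**Lemma 2.** *We have $\mathbb P(Z>0)=(1+o(1))(1-e^{-\lambda})$. If $\lambda$ has a finite positive limit, then $Z$ converges to the Poisson distribution with that mean.*

*Proof.* A rectangle contains a given cell with probability $w/K$. It contains two given distinct cells with probability at most
$$\mathbb E\Big[\frac{uv}K\max\Big\{\frac um,\frac vn\Big\}\Big]=O(L^2K^{-1-\varepsilon}).\tag{1}$$
For fixed $k$, it therefore hits a given set of $k$ cells with probability $\pi=kw/K-O(L^2K^{-1-\varepsilon})$. Thus
$$(1-\pi)^M=(1+o(1))(\lambda/K)^k,\tag{2}$$
and the $k$-th factorial moment of $Z$ is $(1+o(1))\lambda^k$.

By passing to subsequences, we may assume that $\lambda$ tends to zero, to a positive constant, or to infinity. The claim follows from the Bonferroni inequalities, the method of moments, or Chebyshev's inequality, respectively. ∎

The next proof uses the averaging argument of Hoeffding (1963).

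**Lemma 3.** *Let $S$ be a fixed set of $\sigma K$ cells, and let $R$ be the rectangle of one worker. Then*
$$\mathbb P(R\cap S=\emptyset)\le2e^{-a\sigma},\qquad \mathbb P\big(|R\cap S|\ge|R|/2\big)\le2(4\sigma)^{a/2}.$$

*Proof.* Assume $\sigma>0$. List the two sides of $R$ in random order as $i_1,i_2,\dots$ and $j_1,j_2,\dots$. Let $Y$ count the cells $(i_k,j_k)$, $k\le a$, that lie in $S$. These $a$ cells are distributed as independent uniform cells, conditioned on having distinct first coordinates and distinct second coordinates. The conditioning event has probability at least $1/2$. Hence $\mathbb P(Y=0)\le2e^{-a\sigma}$ and $\mathbb E\,\sigma^{-Y}\le2^{a+1}$.

Let $X=|R\cap S|/|R|$. Since $\mathbb E[Y\mid R]=aX$, Jensen's inequality gives $\mathbb E\,\sigma^{-aX}\le2^{a+1}$. Markov's inequality gives the second bound. ∎

**Proof of Proposition 1.** Let $\pi_z$ be the probability that a row is nonzero at coordinate $z$. Let $\pi_{zz'}$ be the probability that it is nonzero at both $z$ and $z'$. By Markov's inequality, at least $\delta K/2$ coordinates satisfy $\pi_z\le(1-\delta/2)L/K$. Let $Z'$ count the zero columns among them, so that $\mathbb EZ'\ge cK^{\delta/2}$.

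The covariance of the indicators for $z$ and $z'$ is
$$(1-\pi_z-\pi_{z'}+\pi_{zz'})^K-(1-\pi_z)^K(1-\pi_{z'})^K\le K\pi_{zz'}(1-\pi_z)^{K-1}.$$
Since $\sum_{z'}\pi_{zz'}\le K^{o(1)}\pi_z$, we get $\operatorname{Var}Z'\le K^{o(1)}\,\mathbb EZ'$. By Chebyshev's inequality, $Z'>0$ with high probability. ∎

## B The Rank of the Decoding Matrix

> In this section we verify Hall's condition for the covered cells. We treat cells of small degree first, then small sets, and finally large sets.

Lemmas 4–7 assume $\lambda\le K^{1/3}$. This implies $cL\le ab\le\kappa L$, and so $a\le\sqrt{\kappa L}$ and $b\ge c\sqrt L$. Fix any $\gamma\in(0,1/4]$ and set
$$h=L^{\gamma/10},\qquad\theta=L^{0.9}.$$
Then $b\ge ch^{20}$ and $ah^2=o(\theta)$. We call a probability *negligible* if it is $o(\min\{1,\lambda\})$. In particular, $O(K^{-\kappa^4})$ is negligible.

A cell is *poor* if its degree is less than $\theta$, and *rich* otherwise. A worker is *special* if it covers a poor cell, and *ordinary* otherwise. Let $N^\circ(S)$ be the set of ordinary workers in $N(S)$.

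**Lemma 4.** *There is a constant $C_1$ such that, except with negligible probability:*

1. *every vertex of the support graph has degree at most $L^2$;*
2. *there are at most $\sqrt K$ special workers;*
3. *no worker covers two poor cells;*
4. *every rich cell is covered by at most $C_1$ special workers.*

*Proof.* Worker degrees are $O(L)$, and cell degrees are binomial with mean $O(L)$. The Chernoff bound gives part 1.

Fix $k\in\{1,2\}$ cells, hit by a rectangle with probability $\pi$, and discard at most two given workers. By (2), the probability that fewer than $k\theta$ of the remaining workers hit these cells is at most
$$\sum_{j<k\theta}(M\pi)^j(1-\pi)^{M-2-k\theta}\le K^{o(1)}(\lambda/K)^k.\tag{3}$$
The expected number of poor cells is therefore at most $\lambda K^{o(1)}$. Markov's inequality and part 1 give part 2.

The expected number of paths of length two or four between cells is $O(KL^4)$. Each such path uses at most two workers. Condition on their rectangles and apply (3) to the endpoints. The probability that two poor cells lie within distance four is then at most $\lambda^2K^{-1+o(1)}$, which is negligible. This gives part 3.

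It also shows that all special workers covering a given rich cell cover the same poor cell. By (1), some two cells share $C_1$ workers with probability at most $K^2(CL^2K^{-\varepsilon})^{C_1}$. This is negligible for a large constant $C_1$, which gives part 4. ∎

**Lemma 5.** *Except with negligible probability, every set $S$ of $s\le nh^{-2}$ rich cells in one line satisfies $|N(S)|\ge ah^2s/4$.*

*Proof.* **Case $s>nL^{-4}$.** Fix any set of $s$ cells in a line. A rectangle hits it with probability at least $(a/m)(1-e^{-bs/n})$. Hence $|N(S)|$ is binomial with mean
$$\mu\ge\tfrac12\,sa\min\{n/s,b\}\ge ah^2s/2,$$
and it is below $\mu/2$ with probability at most $e^{-\mu/8}$.

There are at most $m(en/s)^s$ such sets. Since $h^2\le n/s\le L^4$ and $ab\ge cL$, we have $s\ln(en/s)=o(\mu)$. Also $\mu\ge s\ge K^\varepsilon L^{-4}$. The union bound over all sets and sizes is therefore negligible.

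**Case $1\le s\le nL^{-4}$.** Put $t=ah^2s$ and $\ell=\lceil\theta s\rceil$. If $S$ is rich and $|N(S)|\le t$, there are $\ell$ edges from $S$ that involve exactly $t'$ workers, for some $t'\le t$. A worker covers $k\ge1$ given cells of a line with probability at most $(\kappa a/m)(\kappa b/n)^k$. The probability that such a configuration exists is thus at most
$$m\binom ns\sum_{1\le t'\le t}\binom M{t'}\Big(\frac{\kappa a}m\Big)^{t'}\binom{st'}\ell\Big(\frac{\kappa b}n\Big)^\ell.$$
We have $\binom ns\le(n/s)^{2s}$, and
$$\binom M{t'}\Big(\frac{\kappa a}m\Big)^{t'}\le\Big(\frac{e\kappa^2an}t\Big)^t\le\Big(\frac ns\Big)^t,\qquad
\binom{st'}\ell\Big(\frac{\kappa b}n\Big)^\ell\le\Big(\frac{L^2s}n\Big)^\ell\le\Big(\frac sn\Big)^{\ell/2}.$$
Since $t+2s=o(\theta s)$, the total is at most $mt(s/n)^{\theta s/3}$. As $s\ln(n/s)\ge\ln n\ge\varepsilon L$, this is at most $mtK^{-\varepsilon\theta/3}$. The sum over $s$ is negligible. ∎

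**Lemma 6.** *Let $a'=\min\{a,\lfloor h\rfloor\}$. Except with negligible probability, all sets $S$ of at most $Kh^{-4}$ rich cells satisfy, uniformly,*
$$|N^\circ(S)|\ge(1-o(1))\,a'|S|.$$

*Proof.* First fix $f$ lines, where $1\le f\le mh^{-2}$, and a set $S'$ consisting of $\lceil nh^{-2}\rceil$ cells in each of them. A rectangle meets one of these lines with probability at least $1-(1-f/m)^{a'}=(1-o(1))a'f/m$. Given that it does, it hits $S'$ with probability at least $1-e^{-b/h^2}=1-o(1)$.

So $|N(S')|$ is binomial with mean $\mu\ge(1-o(1))a'fn$. It is below $(1-h^{-1/2})\mu$ with probability at most $e^{-fn/(2h)}$. There are only $\exp(O(fnh^{-2}\ln h))$ choices of $S'$. Except with negligible probability, all such sets therefore satisfy
$$|N(S')|\ge(1-o(1))\,a'fn.\tag{4}$$

Now assume (4) and the conclusions of Lemmas 4 and 5. Write $S=S_1\cup S_2$, where $S_1$ is the part in lines that contain more than $nh^{-2}$ cells of $S$, and $S_2$ is the rest. There are $f\le mh^{-2}$ such lines. Apply (4) to a subset $S'\subseteq S_1$. At most $C_1|S'|=o(fn)$ of its neighbors are special, so
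$$|N^\circ(S)|\ge(1-o(1))\,a'fn\ge(1-o(1))\,a'|S_1|.$$
Each worker meets at most $\kappa a$ lines. Applying Lemma 5 to $S_2$ line by line gives
$$|N^\circ(S)|\ge\Big(\frac{h^2}{4\kappa}-C_1\Big)|S_2|\ge h^{3/2}|S_2|.$$
Hence $|S|\le|N^\circ(S)|\big((1+o(1))/a'+h^{-3/2}\big)$. The claim follows because $a'\le h$. ∎

**Lemma 7.** *Except with negligible probability, every set $S$ of more than $Kh^{-4}$ cells satisfies $|N(S)|\ge|S|$.*

*Proof.* If $S$ violates the claim, then $t=K-|S|+1$ of the first $K$ workers avoid $S$. Together they cover fewer than $t$ cells. Thus $t\ge ab$, and $\sigma:=t/K\le1-h^{-4}/2$.

Put $\beta=h^{-5}$ and $\zeta=h^{-14}$. Among these $t$ workers, repeatedly select one that adds at least $\beta b$ new cells, for as long as this is possible. The selected set $T$ has size at most $t/(\beta b)\le\zeta t$. It covers a set $D$ of at most $t$ cells. At least $(1-\zeta)t$ other workers each cover fewer than $\beta b$ cells outside $D$.

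Now fix $t$ and $T\subseteq[K]$, and condition on the rectangles of $T$, with $|D|\le t$. List the sides of another rectangle $R$ in random order. For distinct $k,k'\in[b]$, the cells $(i_1,j_k)$ and $(i_2,j_{k'})$ both lie in $D$ with probability at most
$$\frac{\sigma^2}{(1-1/m)(1-1/n)}.$$
If $|R\setminus D|<\beta b$, this happens for at least a $1-\beta$ fraction of the ordered pairs $(k,k')$. Markov's inequality gives
$$\mathbb P(|R\setminus D|<\beta b)\le(1+2\beta)\sigma^2.$$

The number of such workers in $[K]\setminus T$ is therefore binomial with mean at most $y(1-\zeta)t$, where $y=(1+3\beta)\sigma\le1-h^{-4}/4$. By the Chernoff bound, it reaches $(1-\zeta)t$ with probability at most
$$\exp\big(-(1-\zeta)t\,(y-1-\ln y)\big)\le\exp\big(-ch^{-8}\,t\ln(e/\sigma)\big).$$
For $\sigma\ge1/20$ the last inequality uses $y-1-\ln y\ge(1-y)^2/2$. For smaller $\sigma$ it uses $y-1-\ln y\ge c\ln(e/\sigma)$.

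The number of choices of $T$ is at most $(e/(\zeta\sigma))^{\zeta t}=\exp\big(o(h^{-8}t\ln(e/\sigma))\big)$. Since $t\ge cL$, we have $h^{-8}t\ln(eK/t)\ge cL^{1.8}$. The union bound over $T$ and $t$ is negligible. ∎

**Proof of Theorem 1.** If $\lambda>K^{1/3}$, then $Z>0$ with high probability by Lemma 2, and we are done. Otherwise assume the conclusions of Lemmas 4, 6 and 7, and let $S$ be a set of covered cells.

If $|S|>Kh^{-4}$, Lemma 7 gives $|N(S)|\ge|S|$. If not, the poor cells of $S$ have distinct special neighbors by Lemma 4. The rich cells of $S$ have at least as many ordinary neighbors as there are such cells, by Lemma 6 and $a'\ge2$. Again $|N(S)|\ge|S|$.

By Hall's theorem, some matching saturates all $K-Z$ covered cells. Lemma 1 gives $\operatorname{rank}\mathbf G=K-Z$, except with negligible probability. Since $1-e^{-\lambda}$ has the same order as $\min\{1,\lambda\}$, Lemma 2 gives the failure probability. ∎

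**Proof of Corollary 1.** Here $\lambda\to e^{-x}$, so the first claim follows from Theorem 1 and Lemma 2. An added product covers every cell. It therefore increases the maximum matching by one, until the size reaches $K$. Lemma 1 gives the second claim. ∎

## C The Condition Number

> We now turn expansion into a bound on the inverse. We first bound most of its columns, and then solve for the others.

We work under the hypotheses of Theorem 2. We may assume $\gamma\le1/4$. By Lemma 2, we may also assume $\lambda\le K^{1/3}$. We keep the notation of Appendix B, so $a\ge h^{10}$. Put $\ell_0=\lceil2L/\ln h\rceil$, and note that $L^{\ell_0}=K^{O(1)}$.

With high probability, all $O(KL)$ coefficients have magnitude between $K^{-2}$ and $CL$. Together with Lemma 4, this gives
$$|G_{rz}|\ge K^{-4}\ \text{ for all }z\in R_r,\qquad\text{every row and column of }\mathbf G\text{ has }\ell_1\text{-norm at most }L^5.\tag{5}$$

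We also need a small-ball estimate. Fix $R_r$ and a vector $\mathbf x$ with $|x_{(i,j)}|\ge\tau>0$ for some $(i,j)\in R_r$. Then
$$\mathbb P\big(|\langle\mathbf g_r,\mathbf x\rangle|\le\delta\tau\big)\le C\sqrt\delta.\tag{6}$$
To see this, view $\mathbf x$ as an $m\times n$ matrix $\mathbf X$. Since $q_{r,j}$ has bounded density, $|(\mathbf X\mathbf q_r)_i|>\sqrt\delta\,\tau$ except with probability $C\sqrt\delta$. Given such a $\mathbf q_r$, the bounded density of $p_{r,i}$ gives $|\mathbf p_r^\top\mathbf X\mathbf q_r|>\delta\tau$, except with probability $C\sqrt\delta$.

**Lemma 8.** *Fix the support graph, sets of cells $S\subseteq S'$, and a set $W\subseteq N(S)$ of $k\ge2|S'|$ workers. The probability that some $\mathbf x$ supported on $S'$ satisfies*
$$|x_z|\ge1\ \ (z\in S),\qquad|\langle\mathbf g_r,\mathbf x\rangle|\le\delta\ \ (r\in W)\tag{7}$$
*is at most $(C\delta^{1/4})^k$.*

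*Proof.* Fix the signs of $\mathbf x$ on $S$. Then (7) is a system of $|S|+2k$ linear inequalities in $\mathbb R^{S'}$. A minimal face of a nonempty polyhedron is the full solution set of some of its inequalities turned into equations (Schrijver, 1986, Theorem 8.4). At most $|S'|$ equations are needed.

There are at most $2^{2|S|+2k}\le8^k$ choices of signs and equations. For each choice, let $\mathbf x^*$ be the minimum-norm solution of the equations, if one exists. If (7) is feasible, then one of these vectors satisfies it.

Each $\mathbf x^*$ depends on at most $k/2$ specified rows. Condition on those rows, and suppose that $|x_z^*|\ge1$ on $S$. By (6), each remaining row satisfies its constraint with probability at most $C\sqrt\delta$, independently of the others. There are at least $k/2$ remaining rows, and a union bound completes the proof. ∎

**Lemma 9.** *There is a constant $C_2$ such that the following holds with high probability. If $Z=0$, the worker $r$ is ordinary, and the unit vector $\mathbf x$ is orthogonal to all rows other than $\mathbf g_r$, then at least $Kh^{-4}$ coordinates of $\mathbf x$ have magnitude at least $K^{-C_2}$.*

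*Proof.* Fix a support graph that satisfies Lemmas 4 and 6. Let $\delta_k=K^{-8}$ for $k<L$, and $\delta_k=L^{-24}$ for $k\ge L$.

Consider the triples $(S,S',W)$ of Lemma 8 for which $S'\cup W$ is connected. In a graph of maximum degree $\Delta$, a vertex lies in at most $(e\Delta)^j$ connected sets of size $j$. Hence there are at most $KL^{4k}$ such triples with $|W|=k$. Since
$$\sum_{k\ge1}KL^{4k}\big(C\delta_k^{1/4}\big)^k=o(1),$$
with high probability none of them admits a solution of (7) with $\delta=\delta_k$. Assume this and (5).

Every poor cell is covered by a special worker. That worker differs from $r$, and its other cells are rich. Its equation and (5) show that the value of $|\mathbf x|$ at the poor cell is at most $K^5$ times the largest value at a rich cell. So some rich cell $z_0$ has $|x_{z_0}|\ge K^{-6}$.

For a set $S$ of rich cells, put $W(S)=N^\circ(S)\setminus\{r\}$. Starting from $\{z_0\}$ and $\tau=K^{-6}$, we maintain a set $S$ of rich cells such that $S\cup W(S)$ is connected and $|x_z|\ge\tau$ on $S$.

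Suppose that $|S|\le Kh^{-4}$. By Lemma 6, $W=W(S)$ has size $k\ge h|S|/2$. Define
$$\tau'=\delta_kL^{-5}\tau,\qquad S'=S\cup\{z\in N(W):|x_z|\ge\tau'\}.$$
All cells of $S'$ are rich, and both $S'\cup W$ and $S'\cup W(S')$ are connected. By (5), the restriction of $\mathbf x/\tau$ to $S'$ satisfies (7) with $\delta=\delta_k$. It follows that $|S'|>k/2\ge\sqrt h\,|S|$. We replace $(S,\tau)$ by $(S',\tau')$.

After at most $\ell_0$ steps, the set has more than $Kh^{-4}$ cells. Only $O(1)$ steps have $k<L$, and each of them divides $\tau$ by at most $K^9$. Every other step divides $\tau$ by $L^{29}$. The final value of $\tau$ is therefore $K^{-O(1)}$. ∎

A cell is *private* to a worker $r$ in a set $T$ if $r$ is the only member of $T$ that covers it.

**Lemma 10.** *With high probability, in every set $T$ of $t\le KL^{-3}$ workers, at most $t/h$ members have no private cell.*

*Proof.* If a member has no private cell, then at least half of its cells are covered by earlier members of $T$, or at least half are covered by later members. So if the claim fails, then in the increasing or the decreasing order, at least $t/(2h)$ members are half covered by their predecessors.

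Fix $T$, the order, and these members. Reveal the rectangles in that order. The predecessors always cover at most a fraction $\sigma=\kappa^3Lt/K$ of all cells, and $4\sigma\le(t/K)^{1/2}$. By Lemma 3, each specified member is half covered with conditional probability at most $(t/K)^{a/5}$. All of them are half covered with probability at most $(t/K)^{at/(10h)}\le(t/K)^{3t}$. The union bound gives
$$\sum_{1\le t\le KL^{-3}}2\Big(\frac{eK}t\Big)^t2^t\Big(\frac tK\Big)^{3t}\le2\sum_{t\ge1}(2eL^{-6})^t=o(1).\qquad∎$$

**Proof of Theorem 2.** For each $r$, choose a unit vector $\mathbf x_r$ orthogonal to the other rows, as a measurable function of those rows. Call $r$ *unlucky* if $\mathbf x_r$ has at least $Kh^{-4}$ coordinates of magnitude at least $K^{-C_2}$, and yet $|\langle\mathbf g_r,\mathbf x_r\rangle|\le K^{-C_2-1}$. By Lemma 3 and (6), this has probability at most
$$2e^{-ah^{-4}}+CK^{-1/2}=o(L^{-3}).$$
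Let $T_0$ be the set of workers that are special or unlucky. By Markov's inequality and Lemma 4, $|T_0|\le KL^{-3}$ with high probability.

Assume this bound, (5), and the conclusions of Theorem 1 and Lemmas 4, 9 and 10. Suppose that $Z=0$. Then $\mathbf G$ is invertible, and the $r$-th column of $\mathbf G^{-1}$ is $\mathbf y_r=\mathbf x_r/\langle\mathbf g_r,\mathbf x_r\rangle$. By Lemma 9,
$$\|\mathbf y_r\|\le H:=K^{C_2+1}\qquad\text{for all }r\notin T_0.$$

Let $T_{j+1}$ consist of the members of $T_j$ that have no private cell in $T_j$. Lemma 10 gives $T_{\ell_0}=\emptyset$. Take $r\in T_j\setminus T_{j+1}$ with private cell $z$. Column $z$ of the identity $\mathbf G^{-1}\mathbf G=\mathbf I$ reads $\sum_{r'}G_{r'z}\mathbf y_{r'}=\mathbf e_z$. By (5),
$$\|\mathbf y_r\|\le\frac{2L^5}{|G_{rz}|}\,\max\Big\{H,\ \max_{r'\ne r,\ z\in R_{r'}}\|\mathbf y_{r'}\|\Big\}.$$
Every $r'$ in the inner maximum lies outside $T_j$. Iterate this inequality along the maximizers, until the outer maximum equals $H$. We obtain a walk $r=r_1,z_1,r_2,\dots,r_\ell,z_\ell$ in the support graph, with distinct workers and $\ell\le\ell_0$, such that
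$$\|\mathbf y_r\|\le H\,(2L^5)^{\ell_0}\prod_{i=1}^\ell|G_{r_iz_i}|^{-1}.\tag{8}$$

It remains to bound the product for all such walks at once. Condition only on a support graph with degrees at most $L^2$. There are at most $\ell_0KL^{4\ell_0}=K^{O(1)}$ walks. Along each walk the entries are independent, because the workers are distinct. Each entry is a product of two independent coefficients with bounded density, so $\mathbb E|G_{r_iz_i}|^{-1/2}\le C$.

By Markov's inequality, the product in (8) exceeds $K^{C_3}$ with probability at most $C^{\ell_0}K^{-C_3/2}$. For a large constant $C_3$, a union bound shows that with high probability this happens for no walk.

Thus every column of $\mathbf G^{-1}$ has norm $K^{O(1)}$, and hence $\|\mathbf G^{-1}\|\le K^{O(1)}$. Finally, (5) gives $\|\mathbf G\|\le L^5$, which proves the theorem. ∎
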